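\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand*{\vb}{\overline{v}}
\newcommand*{\gb}{\overline{g}}
\newcommand*{\Sbar}{\overline{S}}
\newcommand*{\E}{\mathbb{E}}

\title{Limits of the Intuitive Criterion in price competition with uncertain quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that privately know whether their quality is good or bad compete in price. Good quality costs more, and a consumer's premium for it strictly increases in his valuation. The Intuitive Criterion is known to eliminate full pooling in such a duopoly. This paper finds how much revelation the criterion forces. Duopolists who both partly pool must reveal good quality at a common price, with probabilities that obey a sharp lower bound. With many firms, the criterion eliminates no symmetric equilibrium outcome in the limit, provided that the top consumer's expected premium exceeds the cost difference. The least expected number of revealing firms that sustains a given pooling price in a large symmetric market is finite and is found exactly.
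\end{abstract}

A high price is often read as evidence of high quality. The usual justification is the Intuitive Criterion of \citet{chokreps}. If good and bad sellers charged the same price, then a good seller could raise its price by an amount that only it finds worthwhile, and buyers would infer its quality. \citet[Lemma~4]{heinsalu2019} extends this argument to a Bertrand duopoly in which good quality is costlier and the quality premium strictly increases in the consumer's valuation. His result carries a proviso: pooling by a firm is eliminated if its rival never reveals itself to be good. This paper shows that the proviso cannot be removed, and determines how little revelation is enough to sustain pooling.

Suppose that good firms occasionally set one particular high price, which reveals their quality. A deviator who is believed to be good then sells a perfect substitute for their product, so its demand jumps at that price. Just below the price, demand may be large enough to attract a bad firm. Just above, it may be too small to attract a good firm. No deviation then identifies a good firm, and the criterion has no force.

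In a duopoly, such a jump is necessary. If both firms partly pool in an equilibrium that passes the criterion, then both reveal at a common price, with probabilities above an explicit bound (Theorem~\ref{thm:duolower}). The bound is attained. If the quality premium has an increasing hazard rate, then any price that supports strict symmetric pooling under equal costs survives a small cost difference, and the required probability of revelation is asymptotically proportional to that difference (Theorem~\ref{thm:duoupper}).

The main result needs neither a small cost difference nor a hazard rate condition. Suppose that the top consumer's premium for average quality over bad exceeds the cost difference. When firms are numerous, the outcome of \emph{every} symmetric equilibrium is close to that of a symmetric equilibrium passing the criterion (Theorem~\ref{thm:folk}). If the supposition fails, then all symmetric equilibria have the same limit outcome, so there is nothing to select. Thus the criterion loses all its power over symmetric outcomes in large markets, although there are only two types and their preferences satisfy single crossing.

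The revelation required in a large symmetric market can also be computed. Sustaining a given pooling price strictly above the good type's cost takes an expected number $\lambda^*$ of revealing firms in the whole market, and no smaller number suffices (Theorem~\ref{thm:sharp}). The constant $\lambda^*$ does not depend on the shape of the distribution of valuations. In a numerical example it is below $0.1$.

\textbf{Literature.}
The closest work is \citet{heinsalu2019}, whose model is used here with any number of firms. The idea that discontinuous demand can disable the Intuitive Criterion is in his Lemma~3, where all consumers have the same premium and therefore switch firms together. His Lemma~4 uses heterogeneous premia and the proviso above to make demand continuous, and leaves open what happens when the proviso fails. In the present paper, the discontinuity is created by the firms' own strategies. Lemma~\ref{lem:jump} below is a quantitative form of his continuity argument.

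\citet{janssenroy} construct fully revealing equilibria in a Bertrand oligopoly with privately known qualities, and show that every equilibrium satisfying the stronger D1 criterion involves some revelation. In their equilibria, good firms charge a high price and bad firms randomise over lower prices in the manner of \citet{varian}. Both features are borrowed in Lemma~\ref{lem:construct}, where they coexist with a pooling price. \citet{adrianideidda} find that strong competition can drive high quality out of the market, as in the benchmark below.

Price signalling by a monopolist is studied in \citet{bagwellriordan}, by horizontally differentiated firms in \citet{daughetyreinganum}, and under costly search in \citet{heinsalu2018}. These papers focus on separating equilibria.

Section~\ref{sec:model} describes the market. Section~\ref{sec:results} derives the condition under which pooling passes the criterion, then applies it to two firms and to many.

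\section{Model}
\label{sec:model}

There are $N\geq 2$ firms. Each privately and independently draws a type $\theta\in\{G,B\}$, with $\Pr(G)=\mu_0\in(0,1)$. A unit mass of consumers have unit demands and valuations $v\in[0,\vb]$, with cdf $F$ and a continuous, strictly positive pdf $f$. Consumer $v$ values bad quality at $v$ and good quality at $h(v)=v+g(v)$. The premium $g$ is nonnegative and continuously differentiable, with $g'>0$. Marginal costs satisfy $0<c_B<c_G<\vb$ and $h(0)\leq c_G$. Write
\[
\Delta:=c_G-c_B,\qquad \gb:=g(\vb),\qquad \gamma:=\min\{g(v):h(v)\geq c_G\}>0.
\]
All players are risk-neutral. The firms simultaneously choose prices in $[0,P_{\max}]$, where $P_{\max}>h(\vb)$, and the consumers see all prices.

An \emph{offer} $(m,P)$ consists of a belief $m$ that the seller is good and a price $P$. It gives consumer $v$ the utility $v+mg(v)-P$. Each consumer takes a best offer, or abstains and gets zero. As in \citet[Lemma~4]{heinsalu2019}, ties between firms are split equally. At most one $v$ is indifferent between two distinct offers, or between an offer and abstaining, so only ties between identical offers matter.

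Let $q(o\mid A)$ be the mass of consumers who weakly prefer the offer $o$ to abstaining and to each offer in $A$. Monopoly demand is $Q^m(P):=q((m,P)\mid\emptyset)$. Let $A_{-i}$ be the random set of offers of firm $i$'s rivals, and $K$ the number of rivals who offer $(m,P)$. With $q=q((m,P)\mid A_{-i})$, firm $i$'s expected demand and its one-sided limits in price are
\begin{equation}
\label{demand}
D_i^m(P)=\E\frac{q}{1+K},\qquad D_i^m(P-)=\E q,\qquad D_i^m(P+)=\E\big[q\mathbf{1}\{K=0\}\big].
\end{equation}
Demand weakly increases in $m$ and weakly decreases in $P$.

An \emph{equilibrium} is a perfect Bayesian equilibrium in which the belief $\mu_i(P)$ about firm $i$ depends only on its own price. Thus $\mu_i$ is a version of the conditional probability of $G$, and type $\theta$ almost surely sets a price that maximises $(P-c_\theta)D_i^{\mu_i(P)}(P)$. The maximum is denoted $\pi_{i\theta}\geq0$. Statements about the prices that a firm sets hold almost surely, and probabilities of offers are \emph{ex ante}. An equilibrium is \emph{symmetric} if all firms have the same strategy and belief function. The index $i$ is dropped when it is not needed.

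An equilibrium is \emph{intuitive} if there is no firm $i$ and price $P$ with
\begin{equation}
\label{ic}
(P-c_B)D_i^1(P)<\pi_{iB}\qquad\text{and}\qquad (P-c_G)D_i^1(P)>\pi_{iG}.
\end{equation}
This is the Intuitive Criterion applied to each firm, given its rivals' strategies.\footnote{Ruling out the good type never breaks an equilibrium, because belief zero minimises demand. Testing only unused prices would not change the results. The equilibria constructed below pass the test at all prices, and the lower bounds use it only at continuity points of $D_i^1$. If such a point satisfies~(\ref{ic}), then so do all prices near it. These prices are unused, because $B$ avoids them, so $G$ would obtain belief one and more than $\pi_{iG}$ by using them.}

Offers with belief one are called \emph{revealing}, and offers with belief zero \emph{bad}. A firm \emph{pools at} $P_0$ if both its types put positive probability on $P_0$ and its demand at $P_0$ is positive. Its offer at $P_0$ is then called \emph{pooled}. In a symmetric equilibrium, $r$, $b$ and $p$ denote the probabilities that a given firm makes a revealing, a bad and a pooled offer.

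\section{Results}
\label{sec:results}

One observation is used repeatedly. If a price is optimal for $G$ and has demand $d'$, then $B$ can imitate it, so
\begin{equation}
\label{imitate}
\pi_{B}\geq\pi_{G}+\Delta d',
\end{equation}
with equality if the price is also optimal for $B$.

\subsection{Benchmark: separation}

Firms known to be bad compete their profit away. By~(\ref{imitate}), this leaves little demand for good firms.

\begin{lemma}
\label{lem:bench}
In a symmetric equilibrium, total expected sales of good quality are at most $N\pi_B/\Delta$. If $b>0$, then $\pi_B\leq\vb(1-b)^{N-1}$.
\end{lemma}
\begin{proof}
The first claim follows from~(\ref{imitate}). For the second, suppose $\pi_B>0$. Bad offers are optimal for $B$, so their prices lie in $(c_B,\vb)$. If these prices had an atom at $P$, then $D^0(P-)>D^0(P)$ by~(\ref{demand}), because all rivals would offer $(0,P)$ with positive probability. Slight undercutting would then be profitable at any belief. Hence there is no atom. For each $\epsilon>0$, some optimal bad offer is therefore undercut by a given rival's bad offer with probability at least $b-\epsilon$. It earns at most $\vb(1-b+\epsilon)^{N-1}$.
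\end{proof}

Full separation means $b=1-\mu_0$, so sales of good quality are at most $N\vb\mu_0^{N-1}/\Delta$. A refinement that selected symmetric separation would thus predict that good quality disappears exponentially fast in the number of firms.

\subsection{Pooling and the Intuitive Criterion}

The two lemmas in this section apply to any $N$ and do not assume symmetry. The first is a standard consequence of the incentive constraints, similar to \citet[Lemma~1]{heinsalu2019}.

\begin{lemma}
\label{lem:structure}
In any equilibrium, a firm with $\pi_B>0$ pools at no more than one price, and its other offers are bad or revealing. If a firm pools at $P_0$ with belief $m$ and demand $d$, then $P_0\geq c_G$, $D^1(P)\geq d$ for all $P<P_0+(1-m)\gamma$, and its revealing prices are at least $P_0+(1-m)\gamma$.
\end{lemma}
\begin{proof}
By~(\ref{imitate}), a price optimal for both types has demand $d=(\pi_B-\pi_G)/\Delta$. If $\pi_B>0$, then $d>0$ and the price is $c_B+\pi_B/d$, so it is unique. At the other prices that the firm sets, Bayes' rule gives belief zero or one.

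A pooling price satisfies $P_0\geq c_G$, because $\pi_G\geq0$. Its buyers have $h(v)\geq c_G$, hence $g(v)\geq\gamma$. They strictly prefer $(1,P)$ to $(m,P_0)$ if $P<P_0+(1-m)\gamma$, so $D^1(P)\geq d$. If such a $P$ were an optimal revealing price for $G$, then~(\ref{imitate}) would give $D^1(P)=d$. The indifference of $G$ would then give $P=P_0$, contradicting $m<1$.
\end{proof}

For a firm that pools at $P_0$ with demand $d$, define $x_\theta(P):=\pi_\theta/(P-c_\theta)$ for $P>c_G$. This is the demand at which type $\theta$ earns its equilibrium profit from $P$. Since $\pi_\theta=(P_0-c_\theta)d$,
\begin{equation}
\label{gap}
x_B(P)-x_G(P)=\frac{d\,\Delta\,(P-P_0)}{(P-c_B)(P-c_G)}.
\end{equation}
Thus $x_G<x_B<d$ above $P_0$, and $x_B<x_G$ on $(c_G,P_0)$. Condition~(\ref{ic}) says that $P>P_0$ and $x_G(P)<D^1(P)<x_B(P)$. Demand at the best belief starts above this band and eventually falls to zero, so in an intuitive equilibrium it has to jump across the band.

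\begin{lemma}
\label{lem:jump}
Suppose that a firm pools at $P_0$ in an equilibrium.
\begin{enumerate}[(a)]
\item If the equilibrium is intuitive, then there is $S\in(P_0,h(\vb))$ with
\[
D^1(S-)\geq x_B(S)>x_G(S)\geq D^1(S+).
\]
Some rival offers $(1,S)$ with positive probability, and the firm itself makes no revealing offer below $S$.
\item If for some $S>P_0$ we have $D^1\geq x_B$ on $(P_0,S)$ and $D^1\leq x_G$ on $[S,P_{\max}]$, then no price satisfies~(\ref{ic}) for this firm.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) follows from the preceding paragraph. For (a), let
\[
S:=\inf\{P>P_0:D^1(P)<x_B(P)\}.
\]
The set contains $h(\vb)$, and $S>P_0$ by Lemma~\ref{lem:structure}. By definition, $D^1(S-)\geq x_B(S)>0$, so $S<h(\vb)$. If a price belongs to the set, then so do all slightly higher prices, because $D^1$ is monotone. Hence the set contains a sequence of continuity points of $D^1$ that strictly decreases to $S$. The criterion requires $D^1\leq x_G$ at these points, so $D^1(S+)\leq x_G(S)$.

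By~(\ref{demand}), the jump at $S$ requires that some rival offer $(1,S)$ with positive probability. A revealing offer priced in $(P_0,S)$ would have demand at least $x_B>x_G$, giving $G$ more than $\pi_G$. Lower revealing prices are excluded by Lemma~\ref{lem:structure}.
\end{proof}

\subsection{Duopoly}
\label{sec:duopoly}

An example shows that the jump can occur in equilibrium. Let $N=2$, let $v$ be uniform on $[0,30]$, and set $h(v)=3v$, $c_B=4$, $c_G=5$ and $\mu_0=3/5$. These parameters satisfy all the assumptions of \citet[Lemma~4]{heinsalu2019} on primitives. Type $B$ sets price $18$. Type $G$ sets $18$ with probability $2/3$ and $45$ with probability $1/3$. Belief is $1/2$ at $18$, one at $45$ and zero elsewhere.

The rival charges $18$ with probability $0.8$. Demand at $18$ is therefore $0.8\cdot0.35+0.2\cdot0.6=0.4$, and at $45$ it is $0.8\cdot0.1+0.2\cdot0.25=0.13$. Type $G$ earns $5.2$ at both prices. Type $B$ earns $5.6$ at $18$ and would earn $5.33$ at $45$. At any other price, demand is $(18-2P)^+/30$ or $(45-3P)^+/60$, depending on the rival's price, so revenue is below $3$. The strategies thus form an equilibrium.

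On $(18,45)$, demand at the best belief is
\[
D^1(P)=0.8\left(1-\frac{\max\{P/3,\,P-18\}}{30}\right)+0.2\left(1-\frac{P}{90}\right).
\]
The bad type's profit $(P-4)D^1(P)$ is concave, with limits $11.2$ and $7.38$ at the endpoints, so it exceeds $5.6$ throughout. Above $45$, demand is at most $0.08$ and vanishes from $48$ on, so $G$ earns at most $3.44$. By Lemma~\ref{lem:jump}(b), the equilibrium is intuitive, although bad quality is never identified.

The common revealing price in the example is a general feature, as the next theorem shows.

\begin{thm}
\label{thm:duolower}
Let $N=2$. Suppose that in an intuitive equilibrium, each firm $i$ pools at some price $P_i$, with demand $d_i$. Then there is a price $S>\max\{P_1,P_2\}$ such that each firm $j$ offers $(1,S)$ with probability
\begin{equation}
\label{duobound}
a_j\geq\frac{2d_i\,\Delta\,(S-P_i)}{Q^1(S)(S-c_B)(S-c_G)},\qquad i\neq j.
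\end{equation}
\end{thm}
\begin{proof}
Let $S_i$ be the price that Lemma~\ref{lem:jump}(a) assigns to firm $i$. Firm $j$ reveals at $S_i$ with positive probability and does not reveal below $S_j$, so $S_i\geq S_j$. Exchanging the firms gives $S_1=S_2=:S$. Firm $i$'s good type sets $S$ with positive probability, so $D_i^1(S)=x_{iG}(S)$. By~(\ref{demand}),
\[
\tfrac12a_jQ^1(S)=D_i^1(S-)-D_i^1(S)\geq x_{iB}(S)-x_{iG}(S).
\]
Substituting~(\ref{gap}) yields~(\ref{duobound}).
\end{proof}

The bound is attained when the cost difference is small. In the next theorem, $c_G=c_B+\Delta$ varies and the other primitives are fixed. Condition~(\ref{strict}) says that under equal costs, pooling on $P_0$ is strictly better than any deviation punished by the worst belief. It holds, for example, at all $P_0$ slightly above $c_B$.

\begin{thm}
\label{thm:duoupper}
Let $N=2$ and $h(0)\leq c_B$, and let the distribution of $g(v)$ have a weakly increasing hazard rate. Suppose that $P_0>c_B$ satisfies
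\begin{equation}
\label{strict}
\pi_0:=\tfrac12(P_0-c_B)Q^{\mu_0}(P_0)>\max_P\,(P-c_B)\,q\big((0,P)\mid\{(\mu_0,P_0)\}\big).
\end{equation}
Then $(S_0-c_B)\,q((1,S_0)\mid\{(\mu_0,P_0)\})=\pi_0$ has a unique solution $S_0>P_0$. Define
\[
C:=\frac{Q^{\mu_0}(P_0)(S_0-P_0)}{Q^1(S_0)(S_0-c_B)^2}.
\]
\begin{enumerate}[(a)]
\item For all small $\Delta>0$, there is a symmetric intuitive equilibrium in which $B$ sets $P_0$, $G$ mixes between $P_0$ and one higher price, and~(\ref{duobound}) holds with equality. Each firm reveals with probability $(C+o(1))\Delta$.
\item Take any intuitive equilibria, symmetric or not, in which as $\Delta\to0$ both firms pool with probabilities tending to one at prices tending to $P_0$. Each firm reveals with probability at least $(C-o(1))\Delta$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $M(m,P):=q((1,P)\mid\{(m,P_0)\})$ and $\rho(P):=(P-c_B)M(\mu_0,P)$. Let $v_0\in(0,\vb)$ be the consumer indifferent between $(\mu_0,P_0)$ and abstaining. For $P$ between $P_0$ and $P_0+(1-\mu_0)g(v_0)$, we have $M(\mu_0,P)\geq Q^{\mu_0}(P_0)$, so $\rho(P)\geq2\pi_0$. At higher prices, $M(\mu_0,P)=\Pr[(1-\mu_0)g(v)\geq P-P_0]$. By the hazard rate condition, $\rho$ is strictly log-concave there until it reaches zero. Hence there is a unique $S_0$, with $\rho>\pi_0$ on $[P_0,S_0)$, $\rho<\pi_0$ above $S_0$, and $\rho'(S_0)<0$. The consumer indifferent between $(1,S_0)$ and $(\mu_0,P_0)$ lies in $(v_0,\vb)$. All marginal consumers are interior, so $M(m,P)$, $Q^m(P_0)$ and $Q^1(P)$ are continuously differentiable near $(m,P)=(\mu_0,S_0)$.

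(a) Let $G$ set a price $S$ near $S_0$ with a small probability $a/\mu_0$, and let the firm set $P_0$ otherwise. Belief is one at $S$, $m=(\mu_0-a)/(1-a)$ at $P_0$ and zero elsewhere. Demand at $P_0$ is
\[
d=\tfrac12(1-a)Q^m(P_0)+a[Q^m(P_0)-M(m,S)].
\]
Choose $(a,S)$ to solve
\begin{align*}
(S-c_G)\big[(1-a)M(m,S)+\tfrac12aQ^1(S)\big]-(P_0-c_G)d&=0,\\
\tfrac12aQ^1(S)-\frac{d\,\Delta\,(S-P_0)}{(S-c_B)(S-c_G)}&=0.
\end{align*}
At $\Delta=0$, a solution is $(0,S_0)$. There the first equation has derivative $\rho'(S_0)\neq0$ in $S$. The second has derivative zero in $S$ and $Q^1(S_0)/2>0$ in $a$. The Implicit Function Theorem gives solutions with $S\to S_0$ and $a\to0$, and the second equation gives $a=(C+o(1))\Delta>0$.

With $\pi_\theta:=(P_0-c_\theta)d$, the equations say that $D^1(S)=x_G(S)$ and $D^1(S-)=x_B(S)$. Thus $G$ is indifferent between $P_0$ and $S$, $B$ prefers $P_0$, and~(\ref{duobound}) binds. Since $\pi_\theta\to\pi_0$, other prices are unprofitable for small $\Delta$ by~(\ref{strict}).

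At belief one, the bad type's profit below $S$ and the good type's profit above $S$ are given by
\[
(P-c_B)[(1-a)M(m,P)+aQ^1(P)]\qquad\text{and}\qquad(P-c_G)(1-a)M(m,P).
\]
At $P=S$, the first expression equals $\pi_B$ and the second is below $\pi_G$. Both converge to $\rho$ uniformly on $[P_0,P_{\max}]$, and for small $\Delta$ both decrease on a fixed neighbourhood of $S_0$. Therefore the first is at least $\pi_B$ on $[P_0,S]$ and the second is at most $\pi_G$ above $S$. By Lemma~\ref{lem:jump}(b), the equilibrium is intuitive.

(b) Both pooled offers converge to $(\mu_0,P_0)$, so $d_1+d_2\to Q^{\mu_0}(P_0)$. At the price $S$ of Theorem~\ref{thm:duolower}, $D_i^1(S)=M(\mu_0,S)+o(1)$. The indifference of $G$ gives $\rho(S)=(P_0-c_B)d_i+o(1)$ for both $i$. Hence $d_i\to Q^{\mu_0}(P_0)/2$ and $\rho(S)\to\pi_0$, so $S\to S_0$. The claim follows from~(\ref{duobound}).
\end{proof}

\subsubsection{Comparison to negatively correlated cost and quality}

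Suppose instead that $c_G<c_B$, that $h(0)\leq c_B<\vb$, and that the good type's complete information monopoly profit increases in price below $c_B$. By \citet[Theorem~9]{heinsalu2019}, the intuitive equilibrium of the duopoly is then unique and no price exceeds $c_B$. Theorem~\ref{thm:duoupper} shows that this conclusion can fail badly as soon as the order of the costs is reversed.

For illustration, keep the parameters of the example, except for $c_G$. Under equal costs, the pooling price that maximises joint profit is $35$. It satisfies~(\ref{strict}), because $\pi_0=961/132>7$, whereas a deviation earns at most $\max_P(P-4)(35-2.2P)/36<3$. When $c_G$ is slightly below $4$, all prices are at most $4$. When it is slightly above, there is an intuitive equilibrium in which both firms charge $35$ with probability close to one.

\subsection{Many firms}
\label{sec:many}

In this section, the primitives are fixed, $N\to\infty$ and equilibria are symmetric. A pooling firm's demand is of order $1/N$, so the band in~(\ref{gap}) is narrow whatever the cost difference.

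The \emph{outcome} of an equilibrium is the measure on $[0,\vb]\times\{G,B\}\times[0,P_{\max}]$ that records expected trades by the buyer's valuation, the seller's true type and the price. Distance between outcomes is measured by any fixed metric for weak convergence. Consumer surplus and the total profit of each type are continuous in the outcome.

Let $\omega_B$ be the outcome when the only offer is $(0,c_B)$. For $P_0\geq c_G$, let $\omega(\mu,P_0)$ be the outcome when both $(0,c_B)$ and $(\mu,P_0)$ are available, with the latter delivering good quality with probability $\mu$. The offer $(\mu,P_0)$ has positive sales iff $P_0<c_B+\mu\gb$. Define
\[
\Lambda:=\{(\mu,P_0):\ \mu\leq\mu_0,\ c_G\leq P_0<c_B+\mu\gb\}.
\]
The next lemma classifies the limits of unrefined equilibria. Those with substantial sales at revealing offers pass the criterion automatically, and the rest have simple limits.

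\begin{lemma}
\label{lem:limits}
Every sequence of symmetric equilibria with $N\to\infty$ has a subsequence along which one of the following holds.
\begin{enumerate}[(a)]
\item $N\pi_B\to0$ and the outcomes converge to $\omega_B$.
\item $N\pi_B$ is bounded away from zero, $b\to0$, and the firms make pooled offers that converge to some $(\mu,P_0)\in\Lambda$. If $(\mu_0-\mu)(P_0-c_G)=0$, then the outcomes converge to $\omega(\mu,P_0)$. Otherwise, the equilibria are intuitive for all large $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Total profit is at most $P_{\max}$, so $\pi_B\to0$. For $\epsilon>0$, let $U_\epsilon$ be the expected mass of consumers whose equilibrium choice gives them less than $v-c_B-\epsilon$. A firm that deviates to $c_B+\epsilon$ attracts all of them at any belief, so
\begin{equation}
\label{floor}
U_\epsilon\leq\pi_B/\epsilon\to0.
\end{equation}

Suppose that $N\pi_B\to0$. Sales of good quality vanish by Lemma~\ref{lem:bench}. No firm sells below its cost and the total profit of bad firms vanishes, so transaction prices concentrate at $c_B$. Trades below $c_G$ occur at bad offers, so their buyers have $v\geq c_B$. By~(\ref{floor}), all but a vanishing mass of consumers with $v>c_B$ buy. This gives (a).

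Otherwise, pass to a subsequence on which $N\pi_B$ is bounded away from zero. Lemma~\ref{lem:bench} gives $b\to0$. By Lemma~\ref{lem:structure}, the firms pool at some price $P_N\geq c_G$, with probability $p\geq1-\mu_0-b$ and belief $m=(\mu_0-r)/(1-r-b)$. Pass to a further subsequence on which $(m,P_N)\to(\mu,P_0)$. Then $\mu\leq\mu_0$ and $r\to(\mu_0-\mu)/(1-\mu)$. Pooled demand satisfies $\pi_B/P_{\max}\leq d\leq1/(Np)$, so it is of order $1/N$ and total pooled sales $Npd$ do not vanish. If $P_0\geq c_B+\mu\gb$, then every $v<\vb$ would strictly prefer $(0,c_B)$ to $(\mu,P_0)$, and pooled sales would vanish by~(\ref{floor}). Hence $(\mu,P_0)\in\Lambda$.

Let $Y$ be total expected sales at revealing offers. A revealing price $P$ has demand $x_G(P)=d(P_N-c_G)/(P-c_G)$, and $(1-m)\gamma\leq P-c_G\leq P_{\max}$ by Lemma~\ref{lem:structure}. Thus $Y$ lies between two positive constant multiples of $r(P_N-c_G)$.

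If $(\mu_0-\mu)(P_0-c_G)=0$, then $Y\to0$. Disregard these sales, and the vanishing probability that no firm makes the pooled offer. Almost every consumer has a strict favourite among $(\mu,P_0)$, abstaining and $(0,c_B)$. Bad offers are priced above $c_B$, so in the first two cases he eventually takes the pooled offer or abstains, respectively. In the third case, for small $\epsilon$ and large $N$, only a bad offer priced at most $c_B+\epsilon$ gives him at least $v-c_B-\epsilon$. By~(\ref{floor}), all but a vanishing mass of these consumers buy bad quality at prices approaching $c_B$. Conditional on all prices, a pooled offer has good quality with probability $m$. The outcomes therefore converge to $\omega(\mu,P_0)$.

If $(\mu_0-\mu)(P_0-c_G)>0$, then $Y$ and $N\pi_G$ are bounded away from zero. Let $S>P_N$ be the lowest point of the support of the revealing prices, and $a$ the probability of the offer $(1,S)$. An offer $(1,P)$ with $P<S$ captures all of the rivals' sales at revealing offers. For large $N$ and $P\in(P_N,S)$, this gives
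\[
D^1(P)\geq Y/2>d>x_B(P).
\]
Next, $D^1(S)=x_G(S)\leq d$, by optimality if $a>0$ and by continuity of $D^1$ at $S$ if $a=0$. Applying the Cauchy--Schwarz inequality to~(\ref{demand}) at the offer $(1,S)$ yields
\[
\frac{Y^2}{4}\leq(\E q)^2\leq\E\Big[\frac{q}{1+K}\Big]\,\E[q(1+K)]\leq d(1+Na).
\]
Thus $a$ is bounded away from zero. For large $N$ and every $P>S$,
\[
D^1(P)\leq(1-a)^{N-1}<\pi_G/P_{\max}\leq x_G(P).
\]
By Lemma~\ref{lem:jump}(b), the equilibrium is intuitive.
\end{proof}

It remains to construct intuitive equilibria that approach the simple limits. If each rival makes a given offer with probability $a>0$, then $K$ is binomial, and the expected share of a firm making the same offer is
\[
\E\frac1{1+K}=\frac1N\sum_{k=0}^{N-1}(1-a)^k=\frac1{\psi_N(a)},\qquad\text{where}\quad\psi_N(a):=\frac{Na}{1-(1-a)^N}.
\]
The function $\psi_N$ is increasing. Jensen's inequality and the inequality of arithmetic and geometric means give
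\begin{equation}
\label{psi}
Na\leq\psi_N(a)\leq1+(N-1)a,\qquad(1-a)^{N-1}\leq\psi_N(a)^{-2}.
\end{equation}
In the equilibria below, undercutting the revealing price at belief one multiplies demand by about $\psi_N(a)$. Condition~(\ref{enough}) makes this factor large enough to attract the bad type.

\begin{lemma}
\label{lem:construct}
Let $(\mu,P_0)\in\Lambda$ satisfy $(\mu_0-\mu)(P_0-c_G)=0$, and set $\Sbar:=P_0+(1-\mu)\gb$. Let $P_N>c_G$ and $a_N>0$ satisfy $P_N\to P_0$, $a_N\to(\mu_0-\mu)/(1-\mu)$ and
\begin{equation}
\label{enough}
\liminf_{N\to\infty}\ \psi_N(a_N)\,\frac{P_N-c_G}{P_N-c_B}>\frac{\Sbar-c_G}{\Sbar-c_B}.
\end{equation}
For all large $N$, there is a symmetric intuitive equilibrium in which the firms pool at $P_N$ and $r=a_N$. The outcomes of these equilibria converge to $\omega(\mu,P_0)$.
\end{lemma}
\begin{proof}
Write $a=a_N$ and $\psi=\psi_N(a_N)$. From~(\ref{psi}), (\ref{enough}), $P_0<\Sbar$ and $a(P_N-c_G)\to0$, we obtain
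\begin{equation}
\label{rates}
\liminf\psi>1,\qquad\liminf N(P_N-c_G)>0,\qquad\psi(P_N-c_G)/N\to0.
\end{equation}
Membership of $\Lambda$ implies that $\mu>0$ and that consumer $\vb$ strictly prefers $(\mu,P_0)$ to both $(0,c_B)$ and abstaining. Fix $0<v_1<w_0<\vb$ such that all $v\geq v_1$ share this preference and $g'(1-F)<gf$ on $[w_0,\vb]$. Let $y(v):=1-F(v)$.

The two unknowns are the probability $b$ of a bad offer and the consumer $w$ who is indifferent between the pooled and the revealing offer. For $(b,w)$ in the rectangle $R:=[0,N^{-1/2}]\times[w_0,\vb]$, set
\[
p:=1-a-b,\qquad m:=\frac{\mu_0-a}{p},\qquad s(v):=P_N+(1-m)g(v),\qquad S:=s(w).
\]
Each firm offers $(m,P_N)$ with probability $p$ and $(1,S)$ with probability $a$. The estimates below hold for large $N$, uniformly on $R$. In particular, $m\to\mu$, so all $v\geq v_1$ strictly prefer $(m,P_N)$ to $(0,c_B)$ and to abstaining. This also gives $s(\vb)<h(\vb)$. The probability $\eta:=(1-p)^{N-1}$ that no rival makes the pooled offer is exponentially small.

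First, construct the distribution of bad offers for given $(b,w)$. For $P\in[c_B,\vb]$ and $z\in[0,b]$, let $\phi(P,z)$ be the demand for $(0,P)$ when each rival makes a dearer bad offer with probability $z$, a cheaper one with probability $b-z$, and the other two offers as above. The function $\phi$ is a polynomial in $z$ with leading term $Q^0(P)z^{N-1}$. Its coefficients are nonnegative and continuous in $(P,b,w)$, and $\phi\leq Q^0(P)$. Define
\begin{gather*}
\beta:=\max_{P\in[c_B,\vb]}(P-c_B)\phi(P,0),\qquad t:=\max\{\beta,N^{-2}\},\\
\zeta(P):=\max\{z\in[0,b]:(P-c_B)\phi(P,z)\leq t\},\qquad Z(P):=\min_{c_B\leq P'\leq P}\zeta(P').
\end{gather*}
For interior $P$, the profit in the definition of $\zeta$ strictly increases in $z$. Near the two endpoints it is below $N^{-2}$, so $\zeta=b$ there. Hence $\zeta$ and $Z$ are jointly continuous in $(P,b,w)$, and $Z(c_B)=b$. Let $Z(P)$ be the probability of a bad offer priced above $P\in[c_B,\vb)$, and put any remaining mass $Z(\vb)$ on $\vb$. This distribution is weakly continuous in $(b,w)$. The beliefs $0$, $m$ and $1$ are distinct, so the demands $d:=D^m(P_N)$ and $e:=D^1(S)$ are also continuous in $(b,w)$.

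If $t=\beta$, then $\zeta$ vanishes at a price attaining $\beta$. Thus $Z(\vb)=0$, the distribution is atomless, and a bad offer at $P$ earns type $B$ the profit $(P-c_B)\phi(P,Z(P))\leq\beta$. Almost every price drawn from the distribution satisfies $P>c_B$ and $Z(P')>Z(P)$ for all $P'<P$. At such a price, $Z(P)=\zeta(P)<b$, so the profit equals $\beta$.

Second, bound the demands. Consumers in $(v_1,w_0)$ take the pooled offer whenever it is available, so
\[
\frac{F(w_0)-F(v_1)}{N}\leq d\leq\frac1{Np}.
\]
Set $\pi_\theta:=(P_N-c_\theta)d$. By~(\ref{rates}), $N\pi_B$ and $N^2\pi_G$ are bounded away from zero, $\psi\pi_G\to0$ and $\eta=o(\pi_G)$. For $v\in[w_0,\vb]$, consumers above $v$ prefer $(1,s(v))$ to the pooled offer, hence to every bad offer and to abstaining. Consumers below $v$ prefer the pooled offer. Therefore
\begin{equation}
\label{approx}
0\leq D^1(s(v))-\chi(v)y(v)\leq\eta,\qquad
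\chi(v):=\begin{cases}1&\text{if }v<w,\\ 1/\psi&\text{if }v=w,\\ (1-a)^{N-1}&\text{if }v>w.\end{cases}
\end{equation}

Third, choose $(b,w)$. Let $\Phi_1:=\beta-\pi_B$ and $\Phi_2:=(S-c_G)e-\pi_G$. If $b=N^{-1/2}$, then $\beta\leq\vb(1-b)^{N-1}=o(1/N)$, so $\Phi_1<0$. If $w=\vb$, then $e\leq\eta$, so $\Phi_2<0$. If $w=w_0$, then $(S-c_G)e\geq(1-m)g(w_0)y(w_0)/\psi$, so $\Phi_2>0$ because $\psi\pi_G\to0$. By Brouwer's theorem, the map that sends $(b,w)$ to the point of $R$ nearest to $(b+\Phi_1,w+\Phi_2)$ has a fixed point. The boundary signs imply that at this point,
\[
e=x_G(S),\qquad\beta\leq\pi_B,\qquad\text{and}\quad\beta=\pi_B\ \text{ if }b>0.
\]

Fourth, verify equilibrium. Type $G$ sets $S$ with probability $a/\mu_0$. Type $B$ draws a price from the normalised distribution of bad offers with probability $b/(1-\mu_0)$. Both set $P_N$ otherwise. Belief is $m$ at $P_N$, one at $S$ and zero elsewhere. If $b>0$, then $t=\beta=\pi_B$, so bad offers are atomless and earn $\pi_B$. Beliefs thus satisfy Bayes' rule. Whether or not $b>0$, no bad offer gives $B$ more than $\pi_B$. Type $B$ does not gain from $S$ either, because $e=x_G(S)<x_B(S)$. Type $G$ is indifferent between $P_N$ and $S$. It does not gain from a bad offer on $(c_G,P_N)$, where $D^0\leq x_B<x_G$, nor from one above $P_N$, where $D^0\leq\eta$.

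Fifth, verify the criterion. By~(\ref{approx}), $y(w)\leq\psi e=\psi\pi_G/(S-c_G)\to0$, so $w\to\vb$ and $S\to\Sbar$. By~(\ref{approx}) and~(\ref{enough}),
\[
y(w)\geq\psi(e-\eta)=(1-o(1))\,\psi\,x_G(S)\geq x_B(S).
\]
For each $\theta$, the function $(s(v)-c_\theta)y(v)$ decreases on $[w_0,\vb]$, because its derivative is at most $(1-m)[g'(1-F)-gf]$. For $v\in[w_0,w)$, it follows that
\[
(s(v)-c_B)D^1(s(v))\geq(S-c_B)y(w)\geq\pi_B.
\]
On $(P_N,s(w_0))$, we have $D^1\geq y(w_0)>d>x_B$. For $v\in(w,\vb]$, (\ref{psi}) and~(\ref{approx}) give
\[
(s(v)-c_G)D^1(s(v))\leq\frac{(S-c_G)y(w)}{\psi^2}+P_{\max}\eta\leq\frac{\pi_G}{\psi}+P_{\max}\eta<\pi_G.
\]
Above $s(\vb)$, demand is at most $\eta$, so $G$ again earns less than $\pi_G$. By Lemma~\ref{lem:jump}(b), the equilibrium is intuitive.

Finally, $N\pi_B$ is bounded away from zero and $(m,P_N)\to(\mu,P_0)$. Applying Lemma~\ref{lem:limits} to every subsequence shows that the outcomes converge to $\omega(\mu,P_0)$.
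\end{proof}

The two lemmas combine into the main result.

\begin{thm}
\label{thm:folk}
Assume $\mu_0\gb>\Delta$. For every $\epsilon>0$ there is $N_0$ such that for all $N\geq N_0$, the outcome of every symmetric equilibrium with $N$ firms is within $\epsilon$ of the outcome of a symmetric intuitive equilibrium with $N$ firms.
\end{thm}
\begin{proof}
Let $I_N$ be the set of symmetric intuitive outcomes with $N$ firms. Take $(\mu,P_0)\in\Lambda$ with $(\mu_0-\mu)(P_0-c_G)=0$, and set
\[
P_N=P_0+N^{-1/4},\qquad a_N=\frac{\mu_0-\mu}{1-\mu}+N^{-1/2}.
\]
Then $\psi_N(a_N)\geq N^{1/2}$, so the left side of~(\ref{enough}) is infinite. By Lemma~\ref{lem:construct}, the distance from $\omega(\mu,P_0)$ to $I_N$ tends to zero. The same holds for $\omega_B$, which is the limit of $\omega(\mu_0,P_0)$ as $P_0$ rises to $c_B+\mu_0\gb>c_G$.

If the theorem failed, then there would be a sequence of symmetric equilibria with $N\to\infty$ whose outcomes stay at distance at least $\epsilon$ from $I_N$. By Lemma~\ref{lem:limits}, a subsequence either is eventually intuitive or converges to one of the outcomes just considered. Both cases are contradictions.
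\end{proof}

If $\mu_0\gb\leq\Delta$, then $\Lambda$ is empty, and by Lemma~\ref{lem:limits} all symmetric equilibrium outcomes converge to $\omega_B$. The assumption of Theorem~\ref{thm:folk} thus holds whenever there is more than one limit to choose from.

Although the criterion removes no limit outcome, it does require some revelation. The next theorem finds the least expected number $Nr$ of revealing firms that sustains a given pooling price.

\begin{thm}
\label{thm:sharp}
Let $c_G<P_0<c_B+\mu_0\gb$ and $\Sbar=P_0+(1-\mu_0)\gb$. Let $\lambda^*>0$ be the unique solution of
\begin{equation}
\label{lambda}
\frac{\lambda^*}{1-e^{-\lambda^*}}=\frac{(P_0-c_B)(\Sbar-c_G)}{(P_0-c_G)(\Sbar-c_B)}.
\end{equation}
Every sequence of symmetric intuitive equilibria whose outcomes converge to $\omega(\mu_0,P_0)$ as $N\to\infty$ satisfies $\liminf Nr\geq\lambda^*$. Some such sequence satisfies $Nr\to\lambda^*$, and in it each firm sets $P_0$ with probability tending to one.
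\end{thm}
\begin{proof}
Denote the right side of~(\ref{lambda}) by $\kappa>1$. The function $\Psi(\lambda):=\lambda/(1-e^{-\lambda})$, with $\Psi(0):=1$, is continuous, strictly increasing and unbounded. If $Na\to\lambda$, then $\psi_N(a)\to\Psi(\lambda)$. For every $\lambda>\lambda^*$, Lemma~\ref{lem:construct} therefore applies with $\mu=\mu_0$, $P_N=P_0$ and $a_N=\lambda/N$, and its equilibria have $p\to1$. A diagonal sequence with $\lambda\downarrow\lambda^*$ proves the second claim.

For the first claim, suppose that $Nr\to\lambda<\infty$ along a subsequence, and apply Lemma~\ref{lem:limits} to it. Case (a) is excluded by $\omega(\mu_0,P_0)\neq\omega_B$. In case (b), $r\to0$ and $b\to0$ give $p\to1$ and the limit belief $\mu_0$. The limit outcome then identifies the limit price, so the pooled offers $(m,P_N)$ converge to $(\mu_0,P_0)$. Also, $N\pi_B$ is bounded away from zero and $d\to0$.

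Take $S$ from Lemma~\ref{lem:jump}(a). By symmetry, each firm offers $(1,S)$ with some probability $a\in(0,r]$ and no firm reveals below $S$. Let
\[
y:=q\big((1,S)\mid\{(m,P_N),(0,c_B)\}\big).
\]
Bad offers are priced above $c_B$, so $q((1,S)\mid A_{-i})\geq y$ and
\begin{equation}
\label{lower}
x_G(S)=D^1(S)\geq\frac{y}{\psi_N(a)}\geq\frac{y}{\psi_N(r)}.
\end{equation}
Since $\psi_N(r)$ is bounded and $x_G(S)\leq d$, we have $y\to0$.

All consumers above some fixed $v_1<\vb$ strictly prefer the pooled offer to $(0,c_B)$ and to abstaining. Those who weakly prefer $(1,S)$ to the pooled offer form an upper interval. Because $y\to0$, this interval eventually lies above $v_1$ and has mass $y$. Only its members can choose $(1,S)$ when some rival makes the pooled offer, so
\[
x_B(S)\leq D^1(S-)\leq y+(1-p)^{N-1}.
\]
The left side is at least $\pi_B/P_{\max}$, which is of order $1/N$. Hence $y\geq(1-o(1))x_B(S)>0$. The interval is thus $[w,\vb]$ with $w\to\vb$, and $S=P_N+(1-m)g(w)\to\Sbar$. By~(\ref{lower}),
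\[
\Psi(\lambda)=\lim\psi_N(r)\geq\lim\frac{x_B(S)}{x_G(S)}=\kappa,
\]
so $\lambda\geq\lambda^*$.
\end{proof}

With the parameters of the example in Section~\ref{sec:duopoly} and $P_0=18$, we have $\Sbar=42$, $\kappa=259/247$ and $\lambda^*\approx0.096$. The number of revealing firms in the extremal equilibria is asymptotically Poisson. With probability above $0.9$, no firm in a large market reveals good quality, although about three fifths of the firms are good.

\subsubsection{Comparison to separation and to D1}

By Lemmas~\ref{lem:bench} and~\ref{lem:limits}, the outcomes of any symmetric separating equilibria converge to $\omega_B$, in which profits are zero and only bad quality is sold. Take $P_0$ as in Theorem~\ref{thm:sharp}. In $\omega(\mu_0,P_0)$, every consumer can still buy bad quality at cost, a positive mass strictly prefer the pooled offer, and both types earn positive total profit. For large $N$, the intuitive equilibria of Theorem~\ref{thm:sharp} therefore give more consumer surplus, and more profit to each type, than any symmetric separating equilibrium.

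The constructed equilibria do not pass the D1 criterion of \citet{chokreps}. Just above the pooling price, $x_G<x_B<D^1$, so the good type gains from deviating for a strictly larger set of demands than the bad type. D1 then assigns belief one, at which both types deviate. The Intuitive Criterion leaves this belief unrestricted, because the bad type can also gain.

\section{Conclusion}

When good quality is costlier and consumers differ in their premium for it, the Intuitive Criterion requires that a pooling firm face some chance of a rival revealing good quality. The required chance can be very small. In the duopoly equilibria above, it vanishes with the cost difference. In a large market, a bounded expected number of revealing firms sustains the pooling price, and the criterion excludes no limit of symmetric equilibrium outcomes.

A prediction that prices disclose quality in such markets therefore needs an additional ingredient, such as a stronger restriction on beliefs or enough horizontal differentiation to make demand continuous. The choice matters for welfare, because among many firms, symmetric separation eliminates the trade in good quality that pooling preserves. Whether Theorem~\ref{thm:folk} extends to asymmetric equilibria, or to more than two qualities, is left open.

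\end{document}
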